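\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[hidelinks]{hyperref}

\newcommand{\osc}{\operatorname{osc}(f)}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\dt}{\varDelta t}
\newcommand{\eT}{\mathcal E_{\mathrm{Trotter}}}
\newcommand{\Lam}{\hat\Lambda}
\newcommand{\kap}{{\bm\kappa}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A short proof of the grid-independent error bound\\ for Quantum Hamiltonian Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum Hamiltonian Descent (QHD) is run on a digital quantum computer by placing the parameters on a grid and splitting the evolution into kinetic and potential steps.
Burato and Banchi proved that, for smooth periodic cost functions, the error of this splitting has a bound that does not grow as the grid is refined, and that for parametric circuits the bound is at most linear in the number of parameters.
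Much of their proof deals with momenta that wrap around the edge of the grid.
Here we give a short, self-contained proof based on the modulus of the momentum, which has no jump at that edge.
One commutator inequality then serves for generic, smooth and circuit cost functions.
We recover the original constants or smaller ones, remove the condition on the grid size for circuits, and bound the online potential step without a small-angle expansion.
\end{abstract}

\section{Introduction}

Minimizing a non-convex function $f$ of $d$ variables can be cast as a problem in quantum dynamics.
In Quantum Hamiltonian Descent (QHD) \cite{leng}, a wavefunction evolves under $a(t)\,\hat{\bm p}^2/2+b(t)f(\hat{\bm x})$, and the growth of the ratio $r=b/a$ drives it towards low values of $f$.
Burato and Banchi \cite{bb} recently proposed to train parametric circuits in this way, with $q$ qubits per parameter and a potential step that calls the circuit coherently; related phase kicks appear in Ref.~\cite{verdon}.
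Their main result \cite[Eqs.~(18)--(22)]{bb} is an explicit bound on the Trotter error.
It is uniform in $q$ when $f$ is smooth and periodic, and at most linear in $d$ when $f$ comes from a circuit.

Two estimates lie behind a bound of this kind.
One shows that the exact state keeps a moderate kinetic energy.
The other controls the commutator $[\hat{\bm p}^2/2,f(\hat{\bm x})]$ on such states.
This strategy goes back at least to Jahnke and Lubich \cite{jl}, and has been developed for time-dependent Hamiltonians \cite{afl}, lattice discretizations \cite{ssn} and energy-constrained dynamics \cite{becker}.
To our knowledge, the only previous proof of the explicit QHD bound is that of Ref.~\cite[App.~B]{bb}, which takes six lemmas and three propositions.
Most of them concern the commutator.
On a grid, a momentum component pushed past its largest value jumps to its smallest one, so the Leibniz rule of the continuum fails.
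For smooth functions, that proof compares discrete and continuous Fourier sums and estimates the derivatives of a truncated interpolant.
For circuits it uses a separate expansion, one coordinate at a time.

In this work we replace the momentum by its modulus $\Lam=|\hat{\bm p}|$ and use the identity
\begin{equation}\label{eq:leibniz}
  \bigl[\tfrac12\Lam^2,\hat X\bigr]=[\Lam,\hat X]\,\Lam+\tfrac12\bigl[\Lam,[\Lam,\hat X]\bigr]\ ,
\end{equation}
which is exact on every grid.
A kick by $\kap$ changes $\Lam$ by at most $|\kap|$, whether or not the momentum wraps around.
Hence, for a function with frequencies $|\kap|\le\Omega$, each commutator with $\Lam$ costs at most a factor $\Omega$ in norm.
Applied to $f$ itself, this gives the bound for circuits.
Applied to single plane waves, it gives the generic bound and, with a short tail estimate, the continuum constants for smooth functions.
Since $\kap$ need not be a momentum of the grid, we can use the Fourier series of the smooth function directly, and no aliasing formula or interpolation estimate is needed.

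We keep from Ref.~\cite{bb} the interaction picture, the energy argument and the idea of a frequency cutoff, and we prove in full what we use of them.
The triangle inequality for shortest aliased frequencies was used for entrywise commutator estimates by Suzuki, Suryanarayana and Nuyens \cite{ssn}.
The factor $\Omega$ is Bernstein's inequality, and the triangle-wave proof that we include is the classical one \cite[Ch.~11]{boas}.
Our contribution is to combine these two facts through Eq.~\eqref{eq:leibniz}.

Section~\ref{sec:qhd} defines the simulation and states the bound.
Sections~\ref{sec:classical} and~\ref{sec:quantum} compare it with Ref.~\cite{bb} for classical functions and for circuits, and Section~\ref{sec:conclusions} concludes.
The proofs are in Appendices~\ref{app:trotter} and~\ref{app:online}.
Appendix~\ref{app:global} is an independent remark on the continuous-time convergence theorem reviewed in Ref.~\cite{bb}.

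\section{Quantum Hamiltonian Descent}\label{sec:qhd}

\subsection{Simulation on a grid}

We sample the box $[0,L)^d$ at $N=2^q$ equally spaced points per coordinate, and set $P\coloneqq\pi N/L$.
For each wave vector $\bm k\in\frac{2\pi}{L}\mathbb Z^d$, let $\ket{\bm k}$ be the plane wave with amplitudes $N^{-d/2}e^{i\bm k\cdot\bm x}$ at the grid points.
It depends only on $\bm k$ modulo $2P\mathbb Z^d$.
The plane waves with $\bm k\in[-P,P)^d$ form an orthonormal basis, on which the momentum is defined by $\hat{\bm p}\ket{\bm k}=\bm k\ket{\bm k}$.
Writing $\hat f\coloneqq f(\hat{\bm x})$, the exact state $\psi(t)$ evolves under
\begin{equation}
  \hat H(t)=a(t)\,\hat T_0+b(t)\,\hat f\ ,\qquad
  \hat T_0\coloneqq\tfrac12\Lam^2\ ,\qquad
  \Lam\coloneqq\sqrt{\hat p_1^2+\dots+\hat p_d^2}\ .
\end{equation}

The product formula is defined in the interaction picture \cite{lw}, with
\begin{equation}
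  \hat U_0(t)\coloneqq e^{-i\hat T_0\int_0^ta(s)\,ds}\ ,\qquad
  \hat H_I(t)\coloneqq b(t)\,\hat U_0^\dagger(t)\,\hat f\,\hat U_0(t)\ .
\end{equation}
Let $\dt=T/R$, and pick any sampling time $t_j$ in each interval $\mathcal I_j=[(j-1)\dt,j\dt]$.
The simulated state and its error are
\begin{equation}\label{eq:scheme}
  \tilde\psi\coloneqq\hat U_0(T)\,e^{-i\dt\hat H_I(t_R)}\cdots e^{-i\dt\hat H_I(t_1)}\psi(0)\ ,\qquad
  \eT\coloneqq\min_{\theta\in\mathbb R}\norm{e^{i\theta}\tilde\psi-\psi(T)}\ .
\end{equation}
As a circuit, Eq.~\eqref{eq:scheme} alternates free evolutions with potential steps $e^{-i\varphi_j\hat f}$, where $\varphi_j=b(t_j)\dt$.
The sampling enters the bound through
\[
  \Theta\coloneqq\frac{2}{\dt^2}\max_j\int_{\mathcal I_j}|t-t_j|\,dt\le1\ ,
\]
which equals $1/2$ for midpoints.
The hypotheses are those of Ref.~\cite{bb}:
\begin{itemize}
  \item[(H1)] $a,b\in C^1[0,T]$, with $a>0$ and $b\ge0$;
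  \item[(H2)] $\dot b\ge0$;
  \item[(H3)] $\dot r\ge0$, where $r=b/a$;
  \item[(H4)] $\psi(0)$ is the uniform superposition, so that $\hat T_0\psi(0)=0$.
\end{itemize}

\subsection{Error bound}

We call an \emph{extension} of $f$ any series
\begin{equation}\label{eq:extension}
  F(\bm x)=\sum_{\kap\in\frac{2\pi}{L}\mathbb Z^d}\tilde F_\kap\,e^{i\kap\cdot\bm x}\ ,\qquad
  \Gamma_n\coloneqq\sum_\kap|\tilde F_\kap|\,|\kap|^n<\infty\quad(n=1,2)\ ,
\end{equation}
that agrees with $f$ on the grid.
Such a series converges absolutely and can be differentiated twice term by term.
We write $\Gamma_n^{>K}$ for the part of $\Gamma_n$ with $\norm{\kap}_\infty>K$.
The oscillation $\osc\coloneqq\max f-\min f$ is taken over the grid; all bounds remain true if it is taken over the whole box.

\begin{theorem}[Trotter error]\label{thm:main}
Assume (H1)--(H4), let $F$ be an extension of $f$, and set $\mu(t)\coloneqq\sqrt{2\osc\,r(t)}$.
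For every $q$, every $R$ and every choice of the sampling times,
\begin{equation}\label{eq:main}
  \eT\le\frac{\Theta}{2}\,\dt^2\sum_{j=1}^R\left[\frac{\osc}{2}\max_{\mathcal I_j}\dot b+C\bigl(\mu(j\dt)\bigr)\max_{\mathcal I_j}(ab)\right]\ ,
\end{equation}
where $C$ is any of the following functions.
\begin{enumerate}
  \item[(i)] $C(\mu)=\Gamma_1\,\mu+\frac12\Gamma_2$.
  \item[(ii)] $C(\mu)=\max|\nabla F|\,\mu+\frac12\max|\Delta F|+\delta_K(\mu)$, for any $0\le K<P$, with
  \begin{equation}\label{eq:delta}
    \delta_K(\mu)\coloneqq2\,\Gamma_1^{>K}\mu+\Gamma_2^{>K}+\mu^2\left[\frac{2\,\Gamma_1}{P-K}+\frac{\Gamma_2}{(P-K)^2}\right]\ .
  \end{equation}
  \item[(iii)] $C(\mu)=\frac12\osc\left(\Omega\,\mu+\frac12\Omega^2\right)$, provided that $\tilde F_\kap=0$ for $|\kap|>\Omega$.
\end{enumerate}
Without (H4), the same holds with $\mu(t)^2=2\norm{\hat T_0\psi(0)}+2\osc\,r(t)$.
\end{theorem}

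Equation~\eqref{eq:main} is $\dt$ times a Riemann sum of continuous functions.
For $C(\mu)=C_1\mu+C_2$ it therefore gives the form stated in Ref.~\cite[Eq.~(18)]{bb},
\begin{equation}\label{eq:integral}
  \eT\le\Theta\,\dt\left[\frac{\osc}{4}\bigl(b(T)-b(0)\bigr)+\int_0^T\Bigl(c_1\sqrt{ab^3}+c_2\,ab\Bigr)dt\right]+o(\dt)\ ,
\end{equation}
with $c_1=\frac12C_1\sqrt{2\osc}$ and $c_2=\frac12C_2$.
In case (ii) the integrand also contains $\frac12ab\,\delta_K(\mu(t))$.
The remainder comes only from quadratures of the schedules, so it is uniform in $q$ whenever $\osc$ and the coefficients of $C$ are bounded.

\section{Bounds for Classical Functions}\label{sec:classical}

Every function on the grid is extended by its discrete Fourier series.
With this choice, case (i) gives
\begin{equation}\label{eq:generic}
  c_1=\tfrac12\sqrt{2\osc}\;\Gamma_1\ ,\qquad c_2=\tfrac14\Gamma_2\ .
\end{equation}
These are the generic coefficients of Ref.~\cite[Eq.~(123)]{bb}, our $\Gamma_n$ including the factor $(2\pi/L)^n$.

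The smoothness assumption of Ref.~\cite{bb} is that the periodic extension of $f$ from the box has $\Gamma_2<\infty$.
We may then use that single function $F$ on all grids, so that Eq.~\eqref{eq:generic} is bounded independently of $q$.
Moreover, for $K=P/2$ each coefficient of $\delta_K$ tends to zero as $q\to\infty$.
Case (ii) then yields the limiting constants of Ref.~\cite[Eq.~(19)]{bb},
\begin{equation}
  c_1=\tfrac12\sqrt{2\osc}\,\max|\nabla F|\ ,\qquad c_2=\tfrac14\max|\Delta F|\ .
\end{equation}
Nothing is lost at finite $q$ either: in our notation, the correction in Ref.~\cite[Prop.~2]{bb} is Eq.~\eqref{eq:delta} with its first two terms multiplied by $3/2$.

\section{Bounds for Quantum Functions}\label{sec:quantum}

Following Ref.~\cite{bb}, a quantum function is an expectation value
\begin{equation}
  f(\bm x)=\bra0\hat O_{\bm x}\ket0\ ,\qquad
  \hat O_{\bm x}\coloneqq\hat W^\dagger(\bm x)\,\hat O\,\hat W(\bm x)\ ,\qquad \bm x\in[0,2\pi)^d\ ,
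\end{equation}
where $\hat O$ is Hermitian and the circuit $\hat W$ acts on a second register $M$.
Suppose that each parameter enters at most $\nu$ Pauli rotations $e^{-ix_\ell\hat\sigma/2}$.
Each rotation contributes frequencies $\pm\frac12$ to $\hat W$ and to $\hat W^\dagger$, so $f$ is a trigonometric polynomial of degree at most $\nu$ in each variable \cite{schuld}.
For any such polynomial, case (iii) applies with $\Omega=\nu\sqrt d$ and gives
\begin{equation}\label{eq:circuit}
  c_1=\frac{\osc}{4}\,\nu\sqrt{2d\osc}\ ,\qquad c_2=\frac{\osc}{8}\,\nu^2d\ .
\end{equation}
Since $\osc\le2\norm{\hat O}$, we obtain $\eT=\mathcal O(d\,R\,\dt^2)$ uniformly in $q$.
The coefficients of Ref.~\cite[Eq.~(21)]{bb} are larger by the factors $\nu+1$ and $(\nu+1)(2\nu+1)/(3\nu)$, respectively.
The condition $q>\log_2\nu+1$ imposed there is not needed.

\subsection{Online procedure}

The online procedure of Ref.~\cite{bb} replaces the step $e^{-i\varphi\hat f}$ by a controlled $\hat W$, the rotation $e^{-i\varphi\hat O}$, a controlled $\hat W^\dagger$ and a reset of $M$.
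The resulting channel is
\begin{equation}
  \Phi_\varphi(\rho)\coloneqq\operatorname{Tr}_M\bigl[\hat V(\rho\otimes\ket0\!\bra0)\hat V^\dagger\bigr]\ ,\qquad
  \hat V\coloneqq\sum_{\bm x}\ket{\bm x}\!\bra{\bm x}\otimes e^{-i\varphi\hat O_{\bm x}}\ .
\end{equation}

\begin{theorem}[Online error]\label{thm:online}
Let $\rho^{\mathrm{on}}$ be the output of the circuit \eqref{eq:scheme} when each potential step is replaced by $\Phi_{\varphi_j}$.
Its trace distance from $\tilde\psi$ is at most $\norm{\hat O}^2\sum_j\varphi_j^2$, and
\begin{equation}\label{eq:online}
  \tfrac12\bigl\lVert\rho^{\mathrm{on}}-\ket{\psi(T)}\!\bra{\psi(T)}\bigr\rVert_1\le\eT+\norm{\hat O}^2\sum_{j=1}^R\varphi_j^2\ .
\end{equation}
\end{theorem}

This is the estimate of Ref.~\cite[App.~E]{bb} without its cubic remainder, and it holds for all angles.
As $\sum_j\varphi_j^2=\dt\int_0^Tb^2\,dt+o(\dt)$, Eqs.~\eqref{eq:integral}, \eqref{eq:circuit} and~\eqref{eq:online} give the total error bound of that work.

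\section{Conclusions}\label{sec:conclusions}

We have derived the error bounds for digital QHD from an energy estimate and one commutator inequality.
That inequality uses a single property of the grid: the eigenvalue of $|\hat{\bm p}|$ is a $1$-Lipschitz function of the wave vector.
The linear growth in $d$ for circuits is then just $\Omega^2=\nu^2d$.
The optimization of the schedules in Ref.~\cite{bb} uses the form \eqref{eq:integral}, so it can be carried out with the smaller coefficients \eqref{eq:circuit}.
Like the original bounds, ours are of first order and do not capture the additional cancellation of midpoint sampling.

\appendix

\section{Proof of the Trotter error bound}\label{app:trotter}

Here we prove Theorem~\ref{thm:main} for an arbitrary normalized initial state.
Adding a constant to $f$ and $F$ multiplies $\psi(T)$ and $\tilde\psi$ by phases, and changes neither side of Eq.~\eqref{eq:main}.
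We therefore assume $\norm{\hat f}=\osc/2$.

We use Duhamel's inequality twice: for a piecewise continuous Hermitian matrix $\hat G(t)$,
\begin{equation}\label{eq:duhamel}
  i\dot v=\hat Gv+w\quad\Longrightarrow\quad\norm{v(t)}\le\norm{v(0)}+\int_0^t\norm{w(s)}\,ds\ .
\end{equation}
It follows by integrating $\frac{d}{dt}(\hat U^\dagger v)=-i\hat U^\dagger w$, where $\hat U$ is the unitary propagator of $\hat G$.

\subsection{Reduction to a commutator}

\begin{lemma}\label{lem:energy}
The exact state satisfies $\norm{\Lam^2\psi(t)}\le\mu(t)^2$.
\end{lemma}

\begin{proof}
The operator $\hat T_0+r\hat f=\hat H/a$ commutes with $\hat H$, so $v\coloneqq(\hat T_0+r\hat f)\psi$ obeys $i\dot v=\hat Hv+i\dot r\hat f\psi$.
By Eq.~\eqref{eq:duhamel} and (H3),
\[
  \norm{v(t)}\le\norm{v(0)}+\bigl(r(t)-r(0)\bigr)\norm{\hat f}\le\norm{\hat T_0\psi(0)}+r(t)\norm{\hat f}\ .
\]
Hence $\norm{\hat T_0\psi(t)}\le\norm{\hat T_0\psi(0)}+2r(t)\norm{\hat f}=\mu(t)^2/2$.
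\end{proof}

The state $\psi_I\coloneqq\hat U_0^\dagger\psi$ evolves under $\hat H_I(t)$.
Let $\xi(t)$ start from $\psi(0)$ and evolve under $\hat H_I(t_j)$ on each $\mathcal I_j$, so that $\tilde\psi=\hat U_0(T)\xi(T)$.
Equation~\eqref{eq:duhamel}, with $v=\psi_I-\xi$ and $\hat G=\hat H_I(t_j)$ on $\mathcal I_j$, gives
\begin{equation}\label{eq:decomposition}
  \eT\le\sum_{j=1}^R\int_{\mathcal I_j}\bigl\lVert\bigl(\hat H_I(t)-\hat H_I(t_j)\bigr)\psi_I(t)\bigr\rVert\,dt\ .
\end{equation}
The vector in the integrand is the integral, over $u$ from $t_j$ to $t$, of
\[
  \frac{d\hat H_I}{du}(u)\,\psi_I(t)=\hat U_0^\dagger(u)\Bigl(\dot b(u)\hat f+i\,a(u)b(u)\,[\hat T_0,\hat f]\Bigr)\chi\ ,\qquad
  \chi\coloneqq\hat U_0(u)\hat U_0^\dagger(t)\psi(t)\ .
\]
Since $\hat U_0$ commutes with $\Lam$ and $\mu$ is non-decreasing, Lemma~\ref{lem:energy} gives $\norm{\Lam^2\chi}\le\mu(j\dt)^2$.
Also $\dot b\ge0$ and $\int_{\mathcal I_j}|t-t_j|\,dt\le\Theta\dt^2/2$.
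Thus Eq.~\eqref{eq:decomposition} implies Eq.~\eqref{eq:main} once we show that
\begin{equation}\label{eq:goal}
  \norm{[\hat T_0,\hat f]\chi}\le C(\mu)\qquad\text{whenever }\norm\chi=1\text{ and }\norm{\Lam^2\chi}\le\mu^2\ .
\end{equation}
Such a vector also has $\norm{\Lam\chi}\le\mu$, because $\norm{\Lam\chi}^2=\langle\chi,\Lam^2\chi\rangle$.

\subsection{Bounds for generic and quantum functions}

\begin{lemma}\label{lem:commutator}
Let $\hat X$ be a linear combination of the operators $e^{i\kap\cdot\hat{\bm x}}$ with $\kap\in\frac{2\pi}{L}\mathbb Z^d$ and $|\kap|\le\Omega$.
On every grid and for every vector $\phi$,
\begin{equation}\label{eq:commutator}
  \norm{[\hat T_0,\hat X]\phi}\le\norm{\hat X}\Bigl(\Omega\,\norm{\Lam\phi}+\tfrac12\Omega^2\norm\phi\Bigr)\ .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\Omega>0$.
For every wave vector $\bm k$, inside $[-P,P)^d$ or not,
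\[
  \Lam\ket{\bm k}=\operatorname{dist}(\bm k,2P\mathbb Z^d)\,\ket{\bm k}\ ,\qquad
  e^{i\kap\cdot\hat{\bm x}}\ket{\bm k}=\ket{\bm k+\kap}\ .
\]
The distance to a set is $1$-Lipschitz, so $\hat X$ only connects eigenvalues of $\Lam$ whose difference $\lambda$ lies in $[-\Omega,\Omega]$.
On this interval, the Fourier series of the triangle wave reads
\[
  \lambda=\sum_{n\ge0}\gamma_n\sin(s_n\lambda)\ ,\qquad
  \gamma_n=\frac{8\Omega}{\pi^2}\frac{(-1)^n}{(2n+1)^2}\ ,\qquad
  s_n=\frac{(2n+1)\pi}{2\Omega}\ ,
\]
and $\sum_n|\gamma_n|=\Omega$.
Comparing matrix elements in an eigenbasis of $\Lam$, we find
\[
  [\Lam,\hat X]=\sum_{n\ge0}\frac{\gamma_n}{2i}\Bigl(e^{is_n\Lam}\hat Xe^{-is_n\Lam}-e^{-is_n\Lam}\hat Xe^{is_n\Lam}\Bigr)\ ,
\]
so $\norm{[\Lam,\hat X]}\le\Omega\norm{\hat X}$.
The matrix elements of $[\Lam,\hat X]$ vanish wherever those of $\hat X$ do, so the same argument gives $\norm{[\Lam,[\Lam,\hat X]]}\le\Omega^2\norm{\hat X}$.
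Inserting both bounds into Eq.~\eqref{eq:leibniz} proves the claim.
\end{proof}

Taking $\hat X=\hat f$ proves Eq.~\eqref{eq:goal} in case (iii).
Taking $\hat X=e^{i\kap\cdot\hat{\bm x}}$ with $\Omega=|\kap|$, and summing with the weights $|\tilde F_\kap|$, proves it in case (i).

\subsection{Bounds for smooth functions}

For case (ii) we subtract from each mode its continuum commutator, setting
\[
  \hat D_\kap\coloneqq[\hat T_0,e^{i\kap\cdot\hat{\bm x}}]-e^{i\kap\cdot\hat{\bm x}}\bigl(\kap\cdot\hat{\bm p}+\tfrac12|\kap|^2\bigr)\ .
\]
Summing over the modes of $F$,
\begin{equation}\label{eq:split}
  [\hat T_0,\hat f]\chi=-i\nabla F(\hat{\bm x})\cdot\hat{\bm p}\,\chi-\tfrac12\Delta F(\hat{\bm x})\chi+\sum_\kap\tilde F_\kap\hat D_\kap\chi\ .
\end{equation}
By the Cauchy--Schwarz inequality at each grid point and $\sum_\ell\norm{\hat p_\ell\chi}^2=\norm{\Lam\chi}^2$, the first two terms contribute at most $\max|\nabla F|\,\mu+\frac12\max|\Delta F|$.
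For the last one, Lemma~\ref{lem:commutator} and $\norm{\kap\cdot\hat{\bm p}\,\phi}\le|\kap|\norm{\Lam\phi}$ give
\begin{equation}\label{eq:defect}
  \norm{\hat D_\kap\phi}\le2|\kap|\,\norm{\Lam\phi}+|\kap|^2\norm\phi\ .
\end{equation}
If $\norm\kap_\infty>K$, we use this with $\phi=\chi$ and get $2|\kap|\mu+|\kap|^2$.
If $\norm\kap_\infty\le K$, then $\hat D_\kap\ket{\bm k}=0$ for $|\bm k|<P-K$, because $\bm k$ and $\bm k+\kap$ both lie in $[-P,P)^d$.
So $\hat D_\kap\chi=\hat D_\kap\phi$, where $\phi$ is the projection of $\chi$ onto the eigenspaces with $\Lam\ge P-K$.
This vector satisfies
\[
  \norm{\Lam\phi}\le\frac{\mu^2}{P-K}\ ,\qquad\norm\phi\le\frac{\mu^2}{(P-K)^2}\ .
\]
Summing Eq.~\eqref{eq:defect} with the weights $|\tilde F_\kap|$ bounds the last term of Eq.~\eqref{eq:split} by $\delta_K(\mu)$.
This proves Eq.~\eqref{eq:goal} in case (ii), and completes the proof of Theorem~\ref{thm:main}.\qed

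\section{Proof of the online error bound}\label{app:online}

Fix an angle $\varphi$ and a state $\rho$.
Let $\sigma\coloneqq e^{-i\varphi\hat f}\rho\,e^{i\varphi\hat f}$ be the ideal output, and set $\eta\coloneqq\varphi^2\norm{\hat O}^2$.
Factoring the ideal phase out of $\hat V$, we have
\[
  \Phi_\varphi(\rho)=\sum_m\hat K_m\sigma\hat K_m^\dagger\ ,\qquad
  \hat K_m\coloneqq\sum_{\bm x}\bra me^{-i\varphi(\hat O_{\bm x}-f(\bm x))}\ket0\;\ket{\bm x}\!\bra{\bm x}\ ,
\]
where $m$ labels the computational basis of $M$.
In the state $\ket0$, the observable $\hat O_{\bm x}-f(\bm x)$ has mean zero and variance at most $\norm{\hat O}^2$.
The inequality $|e^{-iy}-1+iy|\le y^2/2$ therefore gives $\norm{\hat K_0-\hat{\mathbb I}}\le\eta/2$.
As $\norm{\hat K_0}\le1$, it follows that $\norm{\hat K_0\sigma\hat K_0^\dagger-\sigma}_1\le\eta$.
The terms with $m\ne0$ add up to a positive operator, whose trace is $\operatorname{Tr}(\sigma-\hat K_0\sigma\hat K_0^\dagger)\le\eta$.
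Thus
\[
  \tfrac12\norm{\Phi_\varphi(\rho)-\sigma}_1\le\eta\ .
\]

Unitary steps preserve the trace distance.
By the triangle inequality, the $j$-th online step then increases the distance from the unitary circuit by at most $\varphi_j^2\norm{\hat O}^2$, which proves the first claim of Theorem~\ref{thm:online}.
Finally, with $c=|\langle\tilde\psi,\psi(T)\rangle|$, the trace distance between $\tilde\psi$ and $\psi(T)$ is $\sqrt{1-c^2}\le\sqrt{2-2c}=\eT$.
This gives Eq.~\eqref{eq:online}.\qed

\section{Remark on global convergence}\label{app:global}

Reference~\cite[Thm.~1]{bb} also extends to $\mathbb R^d$ the continuous-time convergence theorem of Ref.~\cite{leng}, for continuous $f$ tending to $+\infty$ at infinity and schedules with $a/b\to0$.
The error bounds do not depend on it.
Its slowness and no-crossing hypotheses serve, through the adiabatic approximation, to keep $\psi(t)$ in the span of the lowest $\mathcal N$ eigenstates of $\hat H(t)$, with energies $E_0\le\dots\le E_{\mathcal N-1}$.
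We assume this confinement, and do not prove an adiabatic theorem.
The rest of the argument can then be shortened as well.

Normalize $\min f=0$.
Given $\varepsilon>0$, fix an $\mathcal N$-dimensional space of smooth functions with compact support in $\{f<\varepsilon\}$.
The kinetic energy of its unit vectors is bounded by some $B_\varepsilon$.
From $\hat T_0\ge0$ and the min--max principle,
\[
  0\le\langle\psi,\hat f\psi\rangle\le\frac{\langle\psi,\hat H\psi\rangle}{b}\le\frac{E_{\mathcal N-1}}{b}\le\varepsilon+B_\varepsilon\,\frac ab\ .
\]
Hence $\langle\psi,\hat f\psi\rangle\to0$, with no harmonic approximation.

The rate in Ref.~\cite[Eq.~(9)]{bb} is computed after replacing $f$ by a quadratic function, with Hessian eigenvalues in $(0,\omega^2]$.
For such a function $E_m\le d\,\omega\sqrt{ab}\,(m+\frac12)$.
The compression of $\hat f$ to the lowest $\mathcal N$ eigenstates is positive, so its norm is at most its trace.
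By the virial theorem,
\[
  \langle\psi,\hat f\psi\rangle\le\sum_{m<\mathcal N}\frac{E_m}{2b}\le\frac{d\,\omega\,\mathcal N^2}{4}\sqrt{\frac ab}\ ,
\]
which is that rate with $\mathcal N^2$ in place of $\mathcal N^3$.

\end{document}
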